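# Reweighted Thompson Sampling can match every bandit policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thompson Sampling with parameter $h$ plays each arm with probability proportional to the $h$-th power of its posterior probability of being best. We ask which guarantees can be reached by reweighting these probabilities, and show that essentially all attainable ones can. Measure a policy by the number of $\varepsilon$-suboptimal plays it guarantees by time $T$ with confidence $1-\delta$. For every policy there is a deterministic sequence $h_1,h_2,\dots$ that comes within a factor $O(\log T)$ of it, for all $\varepsilon,T,\delta$ at once and uniformly in the number of arms. This factor is optimal up to $\log\log T$. For a fixed number of arms we also obtain constant factors. A single fixed function in place of the power matches every scale-free guarantee, and a weight that also sees the time and the arm's play count matches every guarantee. The last result comes with an explicit description of all attainable guarantees.

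## 1. Introduction

In a stochastic multi-armed bandit, a player repeatedly chooses an arm and receives a reward from its unknown distribution. Thompson Sampling (TS) [15] chooses each arm with its posterior probability $p_i$ of being the best. Its expected regret is logarithmic, with the optimal constant for Bernoulli rewards [1, 2, 9].

A simple way to tune TS is to replace $p_i$ by $p_i^h$ and renormalise. Thall and Wathen [14] proposed this for clinical trials, with either a constant or a time-varying exponent. Ha [8] asked how robust the optimality of TS is to this change, and showed that for two arms the expected regret stays logarithmic for a range of constant $h$.

Expected regret is only one reason to tune an algorithm. Standard policies have heavy regret tails [3], and for anytime policies with logarithmic regret this is unavoidable [6, 11]. Simchi-Levi, Zheng and Zhu [13] found the best tail exponents compatible with worst-case expected regret $T^\alpha$ and a prescribed instance-dependent growth rate, and attained them with confidence-bound policies. Zhu and Simchi-Levi [16] obtained optimal worst-case tails for Gaussian TS by inflating its variance. Each of these works fixes a family of requirements and studies the policies that meet them.

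This paper treats all requirements together. We take an arbitrary policy, which may be tuned to any horizons, gaps or attitude to risk. We then construct one reweighting of TS whose guarantees match it at every accuracy, horizon and confidence level. The closest comparison of TS with arbitrary policies that we know is the theorem of Sellke and Valiant [12], that TS makes at most twice as many mistakes as any policy on average over the prior. Our comparison is frequentist and covers the whole upper tail, where unmodified TS is not competitive.

We first fix notation and describe the reweightings.

### 1.1 Notation and assumptions

There are $K\ge2$ Bernoulli arms. An instance is a vector of means $\mu\in[1/4,3/4]^K$, and the gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. Much as in [1], any reward $r\in[0,1]$ can be replaced by a Bernoulli$(1/4+r/2)$ draw. Our upper bounds therefore extend to all rewards in $[0,1]$, at the price of halving the gaps.

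A policy is any randomised, history-dependent rule for choosing arms $I_1,I_2,\dots$. A policy designed for a fixed horizon may be continued arbitrarily. We write:

- $N_i(t)$ for the number of plays of arm $i$ in rounds $1,\dots,t$;
- $N_i,S_i,\hat\mu_i$ for its plays, successes and empirical mean before the current round;
- $R_T=\sum_{t\le T}\Delta_{I_t}$ for the regret;
- $M_\varepsilon(T)=\#\{t\le T:\Delta_{I_t}\ge\varepsilon\}$ for the number of $\varepsilon$-mistakes, as in [5, 10].

The **profile** of a policy $\pi$ lists all its guarantees:
$$m_\pi(\varepsilon,T,\delta)=\min\Big\{m\in\mathbb N:\ \sup_\mu P_\mu\big(M_\varepsilon(T)>m\big)\le\delta\Big\}.$$
Throughout, $0<\varepsilon\le1/4$, $T\ge1$ and $0<\delta\le1/10$. The profile is nondecreasing in $T$ and nonincreasing in $\varepsilon$ and $\delta$. It lies between $1$ and $T$, because on some instance the first play is a mistake with probability at least $1/2$.

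The letters $C,c$ denote positive absolute constants, and $C_K$ depends only on $K$. Their values may change from line to line.

### 1.2 Thompson Sampling with reweighted probabilities

Under the posterior $\Pi$, the variables $\theta_i\sim\mathrm{Beta}(S_i+1,N_i-S_i+1)$ are independent. Let $p_i=\Pi(\theta_i=\max_j\theta_j)$. A reweighting assigns weights $w_i$ and plays arm $i$ with probability $q_i=w_i/\sum_jw_j$. We consider three kinds.

1. A **schedule** has $w_i=p_i^{h_t}$ in round $t$, for a deterministic sequence $h_t\ge0$.
2. A **link** has $w_i=\varphi(p_i)$, for one fixed nondecreasing function $\varphi$.
3. A **counted rule** has $w_i=\varphi_t(p_i,N_i)$.

Call an arm *heavy* if $p_i\ge1/(2K)$ and *light* otherwise. The *evidence* against a light arm is $x_i=\log\frac1{2Kp_i}$. The links and counted rules we construct keep $w_i=p_i$ for heavy arms and give light arms weight at most $1/(2K)$. For such rules,
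$$\tfrac12\le\textstyle\sum_jw_j\le\tfrac32,\qquad\text{and a heavy arm is played with probability at least }\tfrac12.\tag{1}$$

### 1.3 Main results

**Theorem 1 (schedules).**

(a) For every $K$ and every policy $\pi$ there is a schedule $h$, with values in $(0,1]$, such that
$$m_h(\varepsilon,T,\delta)\le C\log(2T)\,m_\pi(\varepsilon,T,\delta)\qquad\text{for all }\varepsilon,T,\delta.$$

(b) Let $K=2$. For every large $T$ there is a policy $\pi$ such that every schedule $h$ satisfies, for some $\varepsilon,\delta$,
$$m_h(\varepsilon,T,\delta)\ge c\,\frac{\log T}{\log\log T}\,m_\pi(\varepsilon,T,\delta).$$

**Remark 1.** The schedule is computed from the 90% guarantees $m_\pi(\cdot,\cdot,1/10)$ alone, yet it matches $\pi$ at every higher confidence level. The same is true of the rules in the next two theorems.

Many standard mistake bounds, such as $\sqrt{KT}/\varepsilon$ or $K\varepsilon^{-2}\log(e+\varepsilon^2T/K)$, are *scale-free*: they bound $\varepsilon^2m/K$ in terms of $u=\varepsilon^2T/K$. The best scale-free guarantee of $\pi$ is
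$$Q_\pi(u,\delta)=\sup\big\{\varepsilon^2m_\pi(\varepsilon,T,\delta)/K:\ \varepsilon^2T/K\le u\big\}.$$

Let $f$ be a concave increasing bijection of $[0,\infty)$ with $f(u)\le u$, and let $f'$ be its right derivative. Then $\psi=f'\circ f^{-1}$ is nonincreasing with values in $(0,1]$. The link $\varphi_f$ gives a heavy arm weight $p_i$ and a light arm weight $\psi(x_i)/(2K)$. Put $\kappa_f=\sum_{r\ge1}2^{-r}/\psi(80\log r)$.

**Theorem 2 (links).**

(a) For all $u>0$ and all $\delta$,
$$Q_{\varphi_f}(u,\delta)\le C\Big[f(u)+f^{-1}\big(C\log\tfrac K\delta\big)+\kappa_f\log\tfrac K\delta\Big].$$

(b) For every policy $\pi$ there is an $f$ such that, for all $u>0$ and all $\delta$,
$$Q_{\varphi_f}(u,\delta)\le C\min\big\{K\,Q_\pi(u,\delta),\ \ Q_\pi(u,\delta)+\log K+\log\log(e+u)\big\}.$$

**Remark 2.** The typical number of mistakes is governed by $f$, and the tail by $f^{-1}$. The choice $f(u)=\log(1+u)$ is TS itself, and $f(u)=h^{-1}\log(1+hu)$ raises the small probabilities to the power $h$. The choice $f(u)=\min(u,\sqrt u)$ gives weights of order $1/\log(1/p_i)$. For two arms it yields $R_T\le C\sqrt T\log(1/\delta)$ with probability $1-\delta$, for every $T$ and $\delta$. This is the optimal worst-case tail of [13, 16], obtained here by a rule that sees nothing but $p$.

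A **budget** is an array $b_k(t)>0$, for integers $k\ge2$ and $t\ge1$, that is nondecreasing in both indices. With $k=\lfloor\log_2(1/\varepsilon)\rfloor$, define
$$\tau_k(\delta)=\inf\Big\{t:\sum_{j=2}^ke^{-4^{-j}b_j(t)}\le\delta\Big\},\qquad B_b(\varepsilon,T,\delta)=\min\{T,\ b_k(T)+\tau_k(\delta)\}.$$

**Theorem 3 (all attainable profiles).**

(a) Every policy $\pi$ has a budget $b$ with $B_b\le123\,m_\pi$.

(b) Every budget $b$ has a counted rule $\sigma$ with $m_\sigma\le C_KB_b$. Consequently every policy $\pi$ has a counted rule $\sigma$ with
$$m_\sigma(\varepsilon,T,\delta)\le C_K\,m_\pi(\varepsilon,T,\delta)\qquad\text{for all }\varepsilon,T,\delta.$$

(c) The counts are needed. For $K=2$, some policy is not matched within any constant factor by weights $\varphi_t(p_i)$ with nondecreasing $\varphi_t$.

**Corollary.** The counted rule $\sigma$ built from $\pi$ satisfies, for every $T$ and every nondecreasing loss $\Psi\ge0$,
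$$\sup_\mu E^\sigma_\mu\,\Psi(R_T/C_K)\le20K\,\sup_\mu E^\pi_\mu\,\Psi(R_T).$$

**Remark 3.** Up to constants, a guarantee is attainable if and only if it dominates some $B_b$. The term $b_k(T)$ is the exploration spent on gaps of size $2^{-k}$. The term $\tau_k(\delta)$ is the time this exploration needs to rescue an unlucky best arm with probability $1-\delta$. The Corollary covers expected regret, all moments and all tail probabilities with a single rule.

## 2. Proof

We first show that the typical number of mistakes of any policy limits its tail. We then divide a run of reweighted TS into two phases and bound each phase. The theorems follow by choosing weights for which the lower and upper bounds meet.

The rewards of each arm are viewed as a sequence drawn in advance. Facts 1–4 are collected at the end of the paper.

### 2.1 What every policy must pay

Write $\bar m(\varepsilon,t)=m_\pi(\varepsilon,t,1/10)$ and $\varepsilon_k=2^{-k}$. Let $\nu_\varepsilon$ be the instance $(\frac12+\varepsilon,\frac12,\dots,\frac12)$.

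Part (a) below is a change of measure of the kind used in [6, 11, 13]. Part (b) adds up the contributions of different scales, an idea from sequential testing [7, 4].

**Lemma 1.** Let $m\ge\bar m(\varepsilon,T)$ be an integer with $t:=2m+1\le T$.

(a) If $m\ge m_\pi(\varepsilon,T,\delta)$, then $\log(1/\delta)\le320\,\gamma^2\bar m(\gamma,t)/K$ for every $\gamma\in[\varepsilon,1/4]$.

(b) If $P(M_\varepsilon(T)>m)\le\delta$ on the instance $\nu_\varepsilon$, then
$$\sum_{k\ge2:\ \varepsilon_k\ge\varepsilon}\exp\big(-120\,\varepsilon_k^2\,\bar m(\varepsilon_k,t)\big)\le\delta.$$

*Proof.* If arm $i$ beats all other arms by at least $\varepsilon$, then $N_i(t)\le m$ forces $M_\varepsilon(T)>m$. We use this in both parts.

(a) Let $n=\bar m(\gamma,t)\le m$. Give arm 1 mean $\frac12$ and the other arms mean $\frac12-\gamma$. With probability at least $0.9$ the other arms get at most $n$ plays in total, and then at least half of them get at most $4n/K$ plays each. So for some $i\ge2$ the event $\{N_i(t)\le\min(n,4n/K)\}$ has probability at least $0.45$.

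If we raise the mean of arm $i$ to $\frac12+\varepsilon$, this event has probability at most $\delta$. Fact 4 gives $\frac15\le\delta e^{96n\gamma^2/K}$. The claim follows because $\log\frac1{5\delta}\ge0.3\log\frac1\delta$.

(b) Let $L_k=\varepsilon_k^2\bar m(\varepsilon_k,t)$ and $N=N_1(t)$. Let $P'$ refer to $\nu_\varepsilon$, so that $P'(N\le m)\le\delta$. Let $P_k$ refer to $(\frac12-\varepsilon_k,\frac12,\dots,\frac12)$.

We have $P_k(\varepsilon_k^2N\le L_k)\ge0.9$, and this event implies $N\le m$. Fact 4 gives $0.81\le e^{24L_k}/10$, so $L_k\ge1/12$. Fact 4 also gives $P_k(\varepsilon_k^2N\le0.01)^2\le e^{0.24}/10<0.16$. Hence the event
$$A_k=\{0.01<\varepsilon_k^2N\le L_k\}$$
has $P_k(A_k)\ge\frac12$, and so $P'(A_k)\ge\frac14e^{-24L_k}$.

On $A_k$ we have $1/L_k\le1/(\varepsilon_k^2N)<100$. Summing a geometric series gives
$$\sum_k\mathbf 1_{A_k}/L_k\le\tfrac{400}3\,\mathbf 1\{N\le m\}.$$
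Take $P'$-expectations and use $1/L\ge e^{-L}$ to get $\sum_ke^{-25L_k}\le534\,\delta$. Finally, $e^{-95L_k}\le e^{-95/12}<1/534$. ∎

### 2.2 The two phases

Fix an instance and let arm 1 be optimal. Given $\eta\in(0,1)$ and $\lambda\ge2$, put
$$\ell=\lambda+\log K,\qquad n_0=\lceil\ell/\eta^2\rceil.$$
An arm is *mature* if $N_i\ge n_0$, and *good* if $\Delta_i\le2\eta$. **Phase 1** consists of the rounds that start with no mature good arm. **Phase 2** consists of all later rounds.

Let $S_{i,n}$ be the sum of the first $n$ rewards of arm $i$. Let $G$ be the event that

- $|S_{i,n}-n\mu_i|\le\eta n$ for all $i$ and all $n\ge n_0$, and
- $S_{1,n}-n\mu_1\ge-\eta n_0$ for all $n\le n_0$.

By Fact 1, $P(G^c)\le(2K+1)e^{-2\ell}\le e^{-\lambda}$. On $G$, Fact 2(a) shows that every mature arm satisfies
$$\Pi(\theta_i>\mu_i+2\eta)\le e^{-2N_i\eta^2},\qquad\Pi(\theta_i<\mu_i-2\eta)\le e^{-2N_i\eta^2}.\tag{2}$$
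In particular, if $i$ and $j$ are mature and $\mu_j-\mu_i\ge4\eta$, then
$$p_i\le e^{-2N_i\eta^2}+e^{-2N_j\eta^2}.\tag{3}$$

**Phase 1.** Let $z_n^2=(n\mu_1-S_{1,n})_+^2/n$, with $z_0=0$. Agrawal and Goyal [2] analyse TS by comparing suboptimal arms with the best arm. Since we apply nonlinear functions to $p$, we need a version of their comparison with no additive error.

**Lemma 2.** On $G$, in Phase 1, every mature arm $j$ has $p_j\le\exp(4+20z_{N_1}^2)\,p_1$.

*Proof.* Arm $j$ is not good and arm 1 is not mature. So $N_j>N_1$ and
$$S_j-N_j\mu_1\le-\eta n_0\le S_1-N_1\mu_1.$$
The logarithm of the ratio of the density of $\theta_j$ to that of $\theta_1$ has derivative
$$\frac{(S_j-S_1)-\theta(N_j-N_1)}{\theta(1-\theta)},$$
which is nonpositive on $[\mu_1,1)$. Thus, when both are conditioned to exceed $\mu_1$, the variable $\theta_j$ is stochastically smaller than $\theta_1$. With $g=\Pi(\theta_1>\mu_1)$, it follows that for every $y$,
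$$\Pi(\theta_j>y)\le\Pi\big(\theta_1>\max(y,\mu_1)\big)/g.$$

Let $Y$ be the largest sample among the remaining arms, with $Y=0$ if $K=2$. Put $\alpha=\Pi(\theta_1>\max(Y,\mu_1))$. Then $p_j\le\Pi(\theta_j>Y)\le\alpha/g$. On the other hand, $p_1\ge\alpha\,\Pi(\theta_j\le\mu_1)\ge\alpha/2$ by (2). So $p_j\le2p_1/g$, and Fact 2(b) completes the proof. ∎

Let $\omega\ge1$ be nondecreasing. Call a rule *$\omega$-responsive* in a round if the following holds for every arm $i$, set of arms $V$ and $x\ge0$:
$$\text{if }\ \sum_{j\in V}q_j>\tfrac12\ \text{ and }\ p_j\le e^xp_i\ \text{ for all }j\in V,\quad\text{then }\ q_i\ge\frac1{K\omega(x)}.$$
The power $h$ is responsive with $\omega(x)=2e^{hx}$. The link $\varphi_f$ is responsive with $\omega=3/\psi$, because by (1) such a set $V$ contains a heavy arm.

**Lemma 3.** Suppose the rule is $\omega$-responsive in each round of a deterministic set $J$, and let
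$$W=\sum_{r\ge1}2^{-r}\omega(22\lambda+40\log r).$$
With probability at least $1-4e^{-\lambda}$, the event $G$ holds and at most $16Kn_0W$ rounds of $J$ lie in Phase 1.

*Proof.* Assume $W<\infty$. Block $r$ consists of the integers in $(2^{-r}n_0,2^{1-r}n_0]$. By Fact 1, the probability that $z_n^2>\lambda+2\log r$ somewhere in block $r$ is at most $e^{-\lambda}/r^2$. Exclude these events and $G^c$, at a total cost of at most $3e^{-\lambda}$.

For $0\le n<n_0$ define $a_n=\omega(22\lambda)$ if $n\le\lambda$, and $a_n=\omega(22\lambda+40\log r)$ if $n>\lambda$ lies in block $r$. Since $z_n^2\le n$ always holds, we have $\omega(4+20z_n^2)\le a_n$ in both cases. Moreover,
$$\sum_{n<n_0}a_n\le4n_0W,\qquad\max_na_n\le\bar a:=2n_0W/\lambda.$$
The second bound holds because $a_n\le2^rW$ in block $r$, and $n>\lambda$ forces $2^r<2n_0/\lambda$. For $n\le\lambda$ we have $a_n\le2W$.

Define $X_t\in[0,1]$ to be $a_{N_1}/\bar a$ if arm 1 is played while immature, $2/(K\bar a)$ if another immature arm is played, and $0$ otherwise. Then
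$$\sum_tX_t\le(4n_0W+2n_0)/\bar a\le3\lambda.$$

Consider a Phase 1 round of $J$. Either an immature arm is played with probability at least $\frac12$, or Lemma 2 and responsiveness give $q_1\ge1/(Ka_{N_1})$. In both cases the conditional mean of $X_t$ is at least $1/(K\bar a)$. By Fact 3, outside a further event of probability $e^{-\lambda}$, there are at most $8\lambda K\bar a=16Kn_0W$ such rounds. ∎

**Phase 2.**

**Lemma 4.** Let $\eta=\varepsilon/6$ and let $n_1\ge n_0$ be an integer. Suppose that $p_i\le p_j$ always implies $q_i\le q_j$. Suppose also that in each round of a deterministic set $J\subseteq\{1,\dots,T\}$, the arms with $p_i\le e^{-n_1\eta^2}$ receive total probability at most $\beta$. Then on $G$, outside an event of probability $2e^{-\lambda}$, the Phase 2 rounds of $J$ contain at most $10Kn_1+2\beta T$ $\varepsilon$-mistakes.

*Proof.* Let $*$ denote the first good arm to mature. Put $y=\mu_1-4\eta$ and $\rho=\Pi(\max_j\theta_j\le y)$. By (2), $\Pi(\theta_*\le y)\le e^{-2N_*\eta^2}\le\frac13$. Hence
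$$\rho\le e^{-2N_*\eta^2},\qquad p_*\ge\Pi(\theta_*>y)\,\Pi\big(\max_{j\ne*}\theta_j\le y\big)\ge2\rho.$$

An arm with $\Delta_i\ge\varepsilon$ and $N_i\ge n_1$ has $p_i\le\Pi(\theta_i>y)+\rho\le e^{-2n_1\eta^2}+\rho$. If also $p_i>e^{-n_1\eta^2}$, then $\rho>p_i/2>e^{-2n_1\eta^2}$. In that case $N_*<n_1$ and $q_i\le q_*$.

So the conditional probability of a mistake on an arm with $N_i\ge n_1$ is at most $\beta+Kq_*\mathbf 1\{N_*<n_1\}$. By Fact 3, the sum of $q_*\mathbf 1\{N_*<n_1\}$ over Phase 2 is at most $2n_1+2\lambda\le4n_1$. By Fact 3 again, there are at most $2\beta T+8Kn_1+\lambda$ such mistakes. At most $Kn_1$ plays go to arms with $N_i<n_1$. ∎

### 2.3 Final bound for schedules: Theorem 1(a)

**The schedule.** For $k\ge2$ let
$$D(k,t)=\frac{320}K\min_{2\le k'\le k}\varepsilon_{k'}^2\,\bar m(\varepsilon_{k'},t).$$
This is nonincreasing in $k$ and nondecreasing in $t$, and
$$K4^kD(k,t)\le320\,\bar m(\varepsilon_k,t)\le320\,t.\tag{4}$$

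For $k\ge2$ and $j\ge0$, *job* $(k,j)$ is released at the first $t$, if any, with $D(k,t)\ge2^j$. The job consists of $\lceil10^5K4^k(2^j+\log K)\rceil$ consecutive rounds with $h_t=2^{-j}/100$. Jobs are run in order of release, with ties broken arbitrarily. When no job is pending, $h_t=1$.

Call $K4^k2^j$ the *size* of the job. We claim that
$$\text{the jobs of size at most }Y\text{ have total length at most }CY\log Y.\tag{5}$$
For each $k$ their sizes sum to at most $2Y$, and at most $\log_4Y$ values of $k$ occur. For each $j$ the numbers $K4^k$ sum to at most $2^{1-j}Y$, and $\log K\le\log Y$ if any such job exists. This proves (5). By (4) and (5), a job released by time $t$ ends by time $Ct\log(2t)$.

**The bound.** Fix $\varepsilon,T,\delta$ and let $m=m_\pi(\varepsilon,T,\delta)$. If $T\le2m$ there is nothing to prove. Otherwise put $t=2m+1$ and choose $k$ with $\varepsilon\le\varepsilon_k<2\varepsilon$. Lemma 1(a) gives $D(k,t)\ge\log(1/\delta)>2$.

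Choose $j$ with $2^j\le D(k,t)<2^{j+1}$, and take $\eta=\varepsilon/6$ and $\lambda=2^{j+2}$. Then $6e^{-\lambda}\le6\delta^2\le\delta$, which covers the exceptional events of Lemmas 3 and 4. We count the mistakes in three groups of rounds.

1. *Phase 1.* Apply Lemma 3 to the rounds of job $(k,j)$. There $\omega(22\lambda+40\log r)\le2e^{0.88}r^{0.4}\le5r$, so $W\le10$. Also $n_0\le577\cdot4^k(2^j+\log K)$. The job is therefore longer than $16Kn_0W$, and Phase 1 ends before the job does. The job is released by time $t\le3m$. Hence both the length of Phase 1 and $Kn_0$ are at most $Cm\log(2T)$.

2. *Rounds up to $T$ with $h_t<1/(100D^*)$, where $D^*=D(k,T)$.* These belong to jobs $(k',j')$ with $D(k',T)\ge2^{j'}>D^*$, so $k'<k$. By (4) such a job has size at most $320\,\bar m(\varepsilon_{k'},T)\le320m$. By (5) there are at most $Cm\log(2T)$ of these rounds.

3. *The remaining rounds up to $T$.* Take $n_1=n_0+\lceil100D^*\log(KT)/\eta^2\rceil$. Since $h_t\le1$, we have $\sum_ip_i^{h_t}\ge1$ and so $q_i\le p_i^{h_t}$. Lemma 4 therefore applies with $\beta=1/T$. By (4), $K\le10T$ and $KD^*/\varepsilon^2\le1280m$. So these rounds contain at most $10Kn_1+2\le Cm\log(2T)$ mistakes. ∎

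### 2.4 Final bound for links: Theorem 2

**(a)** Take $\eta=\varepsilon/6$, $\lambda=\log(6/\delta)$ and $u=\varepsilon^2T/K$. Since $\psi$ is nonincreasing, $W\le3/\psi(44\ell)+3\kappa_f$. Since $f^{-1}(x)=\int_0^xdv/\psi(v)$, we have $\ell/\psi(44\ell)\le f^{-1}(45\ell)$. By Lemma 3, Phase 1 lasts at most
$$CK\varepsilon^{-2}\big[f^{-1}(45\ell)+\kappa_f\ell\big]$$
rounds.

In Lemma 4 take $n_1=n_0+\lceil f(u)/\eta^2\rceil$. An arm with $p_i\le e^{-n_1\eta^2}$ is light and has $x_i\ge f(u)$. By (1) and concavity, we may take $\beta=\psi(f(u))=f'(u)\le f(u)/u$. So Phase 2 contains at most $CK\varepsilon^{-2}[\ell+f(u)]$ mistakes. Since $\kappa_f\ge1$ and $f$ is increasing, (a) follows.

**(b)** Let $F(u)=Q_\pi(u,1/10)$. It is nondecreasing and $F(u)\le u$. Replacing $\varepsilon$ by $\sqrt\gamma\,\varepsilon$ in the definition shows that $F(\gamma u)\ge\gamma F(u)$ for $0<\gamma\le1$. Therefore
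$$H(u)=\inf_{v>0}F(v)(1+u/v)$$
is concave and nondecreasing, with $F\le H\le2F$. For a large absolute constant $A\ge160$, set
$$f(u)=\min\big\{u,\ A[H(u)+\log K+\log\log(e+u)]\big\}.$$

On the first branch $f'=1$. On the second, $f'(u)\ge(e+u)^{-2}$ and $f(u)\ge A\log\log(e+u)$. Hence $\psi(x)\ge\exp(-2e^{x/160})$ and $\kappa_f\le\sum_r2^{-r}e^{2\sqrt r}\le C$. As $f^{-1}(x)\ge x$, part (a) gives
$$Q_{\varphi_f}(u,\delta)\le C\big[f(u)+f^{-1}(C_1\log\tfrac K\delta)\big],\tag{6}$$
where $C_1$ does not depend on $A$. We take $A\ge320C_1$.

Let $Q=Q_\pi(u,\delta)$. If $u\le3Q$, then $Q_{\varphi_f}(u,\delta)\le u\le3Q$ and we are done. Otherwise choose $\varepsilon$ so small that $T=\lfloor Ku/\varepsilon^2\rfloor\ge1$ and $\varepsilon\sqrt{u/(3Q)}\le1/4$. With $m=m_\pi(\varepsilon,T,\delta)$, the time $t=2m+1$ satisfies $\varepsilon^2t/K\le3Q$, and so $t\le T$. Lemma 1(a) gives
$$\log(1/\delta)\le320F(3Q)\le960Q.\tag{7}$$

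For $v=A(3Q+\log K)$ we obtain
$$f(v)\ge A[F(3Q)+\log K]\ge C_1\log(K/\delta).$$
So the second term in (6) is at most $v$. The first is at most $A[2Q+\log K+\log\log(e+u)]$. This proves the additive bound.

For the multiplicative bound, consider the scales $\varepsilon_k\in[\varepsilon,\varepsilon\sqrt{u/(3Q)}]$. There are at least $\log_4(u/(3Q))-1$ of them. Each has $\varepsilon_k^2t/K\le u$, and hence $\varepsilon_k^2\bar m(\varepsilon_k,t)\le KQ$. Lemma 1(b) gives
$$\log_4\frac u{3Q}\le1+e^{120KQ}.$$
By (7), $Q\ge1/480$. Together these imply $\log K+\log\log(e+u)\le CKQ$. ∎

### 2.5 Final bound for counted rules: Theorem 3(a), (b) and the Corollary

**(a)** Take $b_k(t)=120\,\bar m(\varepsilon_k,t)$. Let $m^*(\delta)$ be the $(1-\delta)$-quantile of $M_\varepsilon(T)$ under $\pi$ on $\nu_\varepsilon$, and let $m=\max\{\bar m(\varepsilon,T),m^*(\delta)\}$. Either $T\le2m$, or Lemma 1(b) gives $\tau_k(\delta)\le2m+1$. Since $b_k(T)\le120m$, in both cases
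$$B_b(\varepsilon,T,\delta)\le123\max\{\bar m(\varepsilon,T),m^*(\delta)\}\le123\,m_\pi(\varepsilon,T,\delta).\tag{8}$$

**(b)** Smooth the budget by setting
$$\tilde b_k(t)=\min_{2\le j\le k}8^{k-j}b_j(t).$$
This is again nondecreasing in both indices, because $\tilde b_{k+1}=\min(8\tilde b_k,b_{k+1})$. Let $A\ge1$ be a large constant depending on $K$.

A light arm $i$ is *closed* in round $t$ if, for some $k'\ge2$,
$$N_i\ge A\,\tilde b_{k'}(t)\qquad\text{and}\qquad x_i\ge4+20N_i4^{-k'}.\tag{9}$$
The rule $\sigma$ gives weight $p_i$ to heavy arms, $0$ to closed arms and $1/(2K)$ to the other light arms.

Fix $\varepsilon,T,\delta$, and let $k=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\tau=\tau_k(\delta)$. We may assume $\tau\le T$. Take $\eta=\varepsilon/10$ and $\lambda=\log(6/\delta)$.

The numbers $y_j=\exp(-4^{-j}b_j(\tau))$, $2\le j\le k$, sum to at most $\delta$. Hence $\tilde b_k(\tau)\ge4^k\log(1/\delta)$. For $A$ large enough,
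$$n_0\le A\tilde b_k(\tau)\le A\,b_k(T).\tag{10}$$

Let $G'$ be the event that $S_{1,n}/n>\mu_1-2^{-k'}$ for all $2\le k'\le k$ and all $n\ge A\tilde b_{k'}(\tau)$. By Fact 1 and the definition of $\tilde b$, its complement has probability at most
$$\sum_{j\le k}\sum_{r\ge0}y_j^{2A2^r}\le\sum_{r\ge0}\delta^{2A2^r}\le\delta/2.$$
We work on $G\cap G'$ and use Fact 3 twice. The total failure probability is at most $\delta/2+3e^{-\lambda}=\delta$.

*Phase 1.* Consider a Phase 1 round after $\tau$. If all heavy arms are immature, an immature arm is played with probability at least $\frac12$.

Otherwise some heavy arm is mature, and we claim that arm 1 is not closed. If it were, Lemma 2 would give $x_1\le4+20z_{N_1}^2$, and (9) would give $\hat\mu_1\le\mu_1-2^{-k'}$. Since $N_1<n_0$, (10) would force $k'<k$. This contradicts $G'$. So $q_1\ge1/(3K)$.

In either case an immature arm is played with probability at least $1/(3K)$, and there are at most $Kn_0$ such plays. By Fact 3, Phase 1 ends by round $t_1=\tau+12K^2n_0$.

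*Phase 2.* By (3), mature arms with gap at least $6\eta$ are now light. By (1) and Fact 3, for every $s>t_1$ at least $(s-t_1)/4-\lambda$ of the rounds in $(t_1,s]$ go to heavy arms. At most $Kn_0$ of them go to immature arms.

So for every $s\ge t_2:=2t_1+16Kn_0$, some arm with gap less than $6\eta$ has at least $s/(8K)\ge n_0$ plays by round $s$. In round $s+1$, (3) then shows that every mature arm with $\Delta_i\ge\varepsilon$ has $p_i\le2e^{-N_i\eta^2/(4K)}$. That is,
$$x_i\ge\frac{N_i\varepsilon^2}{400K}-\log(4K).$$

Let $r$ be the least integer with $4^r\ge64000K$, so that $20\cdot4^{-k-r}\le\varepsilon^2/(800K)$. In rounds $t_2+1,\dots,T$, such an arm satisfies (9) with $k'=k+r$ as soon as
$$N_i\ge\max\big\{n_0,\ A8^rb_k(T),\ 800K(4+\log4K)/\varepsilon^2\big\}.$$
By (10) and $\varepsilon^{-2}\le n_0$, this threshold is at most $C_Kb_k(T)$. Hence
$$M_\varepsilon(T)\le t_2+C_Kb_k(T)\le C_K\big(\tau+b_k(T)\big).\qquad∎$$

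**Proof of the Corollary.** Let $U=\sup_\mu E^\pi_\mu\Psi(R_T)$. On some instance $\pi$ makes at least $\bar m(\varepsilon,T)$ $\varepsilon$-mistakes with probability above $1/10$. Hence $\Psi(\varepsilon\bar m(\varepsilon,T))\le10U$. The instance $\nu_\varepsilon$ gives $\int_0^{1/10}\Psi(\varepsilon m^*(\delta))\,d\delta\le U$.

By (8) and part (b), on every instance
$$E^\sigma\Psi\big(\varepsilon M_\varepsilon(T)/C_K\big)\le10\int_0^{1/10}\big[\Psi(\varepsilon\bar m(\varepsilon,T))+\Psi(\varepsilon m^*(\delta))\big]d\delta\le20U.$$
For each suboptimal arm let $\gamma_i=\min(\Delta_i,1/4)\ge\Delta_i/2$. Then $R_T\le2K\max_i\gamma_iM_{\gamma_i}(T)$. Summing the last display over the values $\varepsilon=\gamma_i$ proves the claim. ∎

### 2.6 The two impossibility statements

Let $K=2$, and consider weights $\varphi_t(p_i)$. The *odds* of an arm are $p_i/(1-p_i)$.

Given $x\ge3$ and an integer $n\ge1600x$, put $\gamma=\sqrt{x/n}$. Define a law $P_0$ as follows. All rewards of arm 2 and the first $n$ rewards of arm 1 have mean $\frac12$. The later rewards of arm 1 have mean $\frac12-10\gamma$.

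**Lemma 5.** Suppose that in round $t$ an arm with odds at most $e^{-x}$ is played with probability at most $d_t$. If $\sum_{t\le T}d_t\le n/20$, where $T\le\infty$, then $P_0(N_1(T)\le3n)\ge0.4$.

*Proof.* By symmetry, arm 2 is the first to reach $n$ plays with probability $\frac12$. By Fact 1, outside an event of probability $2e^{-2x}$, we have $\hat\mu_2\ge\frac12-\gamma$ whenever $N_2\ge n$, and $\hat\mu_1\le\frac12-4\gamma$ whenever $2n\le N_1\le3n$.

On these events, Fact 2(a) gives $p_1\le2e^{-2x}$ whenever $2n\le N_1\le3n$. To exceed $3n$ plays, arm 1 then needs at least $n$ plays at odds at most $e^{-x}$. By Markov's inequality this has probability at most $1/20$. ∎

**Proof of Theorem 1(b).** Let
$$s=\sqrt T,\qquad\delta=e^{-s},\qquad v=T/\log^2T,\qquad\varepsilon_0=\sqrt{s/v}.$$
The policy $\pi$ alternates between the arms. After $\lceil Cs\rceil$ plays of each, it commits to the empirical leader if the empirical gap is at least $1/8$. Otherwise it commits to the leader after $\lceil Cv\rceil$ plays of each. By Hoeffding's inequality,
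$$m_\pi(\tfrac14,T,\delta)\le Cs,\qquad m_\pi(\varepsilon_0,T,\delta)\le Cv.$$

Suppose a schedule matches both values within the factor $\Lambda=c\log T/\log\log T$. Let $Z(x)=\sum_{t\le T}e^{-h_tx}$. An arm with odds $o$ is played with probability $o^{h_t}/(1+o^{h_t})$. This is at least $\frac12e^{-h_tx}$ if $o\ge e^{-x}$, and at most $e^{-h_tx}$ if $o\le e^{-x}$.

On the instance $(\frac12,\frac14)$, with probability $1-o(1)$, we have $N_2(T)\le C\Lambda s$ and $(S_{1,n}-n/2)_+^2\le n\log T$ for all $n\le T$. By Fact 2(b) applied to $1-\theta_1$, in every round up to $T$ we then have
$$p_2\ge\Pi(\theta_2>\tfrac12)\,\Pi(\theta_1<\tfrac12)\ge2^{-N_2-1}e^{-3-20\log T}\ge e^{-x_1},$$
where $x_1=C_2\Lambda s$ for an absolute constant $C_2$. Fact 3 with $\lambda=1$ now gives $Z(x_1)\le4C\Lambda s+4\le T^{2/3}$.

Put $x=s/3000$ and $n=\lceil v/3000\rceil$. By Hölder's inequality, if $c$ is small enough,
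$$Z(x)\le T^{1-x/x_1}Z(x_1)^{x/x_1}\le T^{1-x/(3x_1)}\le T/\log^3T\le n/20.$$
So Lemma 5 applies, with $\gamma\le\varepsilon_0$. By Fact 4, on the instance $(\frac12+\varepsilon_0,\frac12)$,
$$P(N_1(T)\le3n)\ge0.16\exp\big(-18n(11\varepsilon_0)^2\big)>e^{-s}.$$
Therefore $m_h(\varepsilon_0,T,\delta)\ge T-3n$. For large $T$ this exceeds $\Lambda Cv$, a contradiction. ∎

**Proof of Theorem 3(c).** The budget $b_k(t)=2k4^k$ has $\tau_k(1/10)=1$. By part (b), some policy therefore has $\sup_Tm(\varepsilon,T,1/10)<\infty$ for every $\varepsilon$.

Suppose a rule with nondecreasing weights $\varphi_t(p_i)$ has this property too. In round $t$ it plays an arm with probability $\chi_t(p_i)$, where $\chi_t(p)=\varphi_t(p)/(\varphi_t(p)+\varphi_t(1-p))$ is nondecreasing.

On the instance $(\frac12,\frac14)$, arm 2 is played finitely often with positive probability. On that event $p_2$ tends almost surely to a positive limit. The conditional Borel–Cantelli lemma gives $\sum_t\chi_t(e^{-x})<\infty$ for some fixed $x\ge3$. Hence Lemma 5 applies with $T=\infty$ for all large $n$.

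On $\nu_\varepsilon$ the event $\{N_1(\infty)\le n\}$ has probability at most $1/10$. It involves only the first $n$ rewards of arm 1, so letting $\varepsilon\to0$ gives the same bound under $P_0$. Thus $P_0(n<N_1(\infty)\le3n)\ge0.3$.

By Fact 4, on the instance $(\frac12,\frac12)$ the event $\{n<N_1(\infty)\le3n\}$ has probability at least $0.09e^{-1800x}$ for all large $n$. These events are disjoint as $n$ runs over the powers of 3, which is impossible. ∎

## Further remarks about the results

1. For each $\varepsilon$, the comparison is between worst cases over instances. A comparison on each separate instance is impossible, since the policy that always plays arm 1 has no regret when arm 1 is best.

2. The constants are large and have not been optimised. In particular, the theorems do not preserve the leading constant of logarithmic regret. The best $C_K$ in Theorem 3 and the $\log\log T$ gap in Theorem 1 remain open.

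## Facts and theorems used in the analysis

**Fact 1 (maximal Hoeffding bounds).** Let $Z_n$ be the partial sums of independent centred variables, each with range of length 1. For $a,d>0$,
$$P\big(\max_{n\le N}Z_n\ge a\big)\le e^{-2a^2/N},\qquad P\big(\exists n\ge N:Z_n\ge nd\big)\le e^{-2Nd^2}.$$

*Proof.* Apply Ville's inequality to $\exp(sZ_n-ns^2/8)$, with $s=4a/N$ and $s=4d$ respectively. ∎

**Fact 2 (Beta tails).** Let $\theta\sim\mathrm{Beta}(S+1,n-S+1)$.

(a) For $n\ge1$ and $d\ge0$, both $\Pi(\theta>S/n+d)$ and $\Pi(\theta<S/n-d)$ are at most $e^{-2nd^2}$.

(b) For $y\in[1/4,3/4]$, we have $\Pi(\theta>y)\ge e^{-3-20z^2}$, where $z=(ny-S)_+/\sqrt n$, and $z=0$ if $n=0$.

*Proof.* (a) The Beta–binomial identity [1] gives
$$\Pi(\theta>y)=P(\mathrm{Bin}(n+1,y)\le S)\le P(\mathrm{Bin}(n,y)\le S).$$
Apply Hoeffding's inequality. The lower tail is symmetric.

(b) The case $n=0$ is immediate. The law of $\theta$ is stochastically increasing in the real parameter $a=S/n$, so we may assume $a\le y$. The density is proportional to $e^{-n\,\mathrm{kl}(a,\theta)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By Pinsker's inequality, this function has integral at most $\sqrt{\pi/(2n)}$. On $[y,y+1/(8\sqrt n)]\subseteq[1/4,7/8]$,
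$$n\,\mathrm{kl}(a,\theta)\le\frac{n(\theta-a)^2}{\theta(1-\theta)}\le10\big(z+\tfrac18\big)^2\le20z^2+\tfrac5{16}.$$
Finally, $\frac18\sqrt{2/\pi}\,e^{-5/16}>e^{-3}$. ∎

**Fact 3 (sums and their conditional means).** Let $X_t\in[0,1]$ be adapted, and let $\xi_t$ be its conditional mean given the past. Each of the following holds with probability at least $1-e^{-\lambda}$, simultaneously for all $T$:
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\xi_t+\lambda,\qquad\sum_{t\le T}\xi_t\le2\sum_{t\le T}X_t+2\lambda.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_t-2\xi_t)$ and $\exp\sum(\xi_t/2-X_t)$ are supermartingales. Apply Ville's inequality. ∎

**Fact 4 (change of measure).** Let $P$ and $P'$ differ only in the means of the rewards of arm $i$, each by at most $d$, and let the $P'$-means lie in $[1/4,3/4]$. If an event $A$ depends on those rewards only through the first $n$, then
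$$P(A)^2\le e^{6nd^2}P'(A).$$
This applies to the events $\{N_i(t)\le n\}$ and $\{n'<N_i(t)\le n\}$, for $t\le\infty$.

*Proof.* The likelihood ratio of the first $n$ rewards has second moment at most $(1+16d^2/3)^n$ under $P'$. Apply the Cauchy–Schwarz inequality. ∎
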